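# Shrinkage and Collapse of the Low Rank Gaussian Copula under the Diagonal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The low rank Gaussian copula is fitted to ordinal data by an EM algorithm that replaces the covariance of a truncated normal vector by a diagonal matrix. This paper asks what that algorithm estimates when the number of rows is unlimited. We compute its update for every fixed rank when rows have many observed entries and the factors have bounded strength. For balanced loadings, the fixed points solve an explicit cubic equation that depends on the ordinal scale only through the fraction $a$ of latent variance it retains. The solutions always understate the true strength. When $a<1/8$, as for Boolean data with fewer than about 2.1% ones, the equation can have two stable solutions, and the fit can be a hundred times too weak. Strong dependence does not protect the algorithm: on sparse Boolean data it can report near independence for identical columns and impute every missing one as a zero. Finally, we show that a linear response correction of the same complexity removes the limiting bias.

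## 1 Introduction

The low rank Gaussian copula (LRGC) of Zhao and Udell [1] imputes real-valued, ordinal and Boolean entries and attaches a reliability to each imputation. For ordinal data, its E-step needs the mean and covariance of a truncated normal vector in every row. To keep the cost linear, the algorithm solves a system of one-dimensional equations for the means and sets all off-diagonal covariances to zero. The approximation goes back to Guo et al. [3], and versions of it are used in other copula and probit algorithms [2, 4, 5].

The maximum likelihood estimate is consistent, but this algorithm does not compute it. One might expect the difference to be negligible. When a row has $m$ observed entries and a few weak factors, each discarded covariance is only of order $1/m$. However, the discarded covariances line up with the loadings, which are the quantities being estimated. We show that their combined effect has the same order as the signal, and we determine it exactly.

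**Our contribution** We study the algorithm with infinitely many rows, so every error we find is bias.

1. We derive the limit of the update for arbitrary loadings, any fixed rank, and different ordinal scales in different columns.
2. For balanced loadings, which include all of rank one, we show that the fitted factor strength $\gamma$ and the true strength $\gamma_*$ satisfy
$$\gamma_*=\gamma\left[1+\Big(\frac{1-a}{a}\Big)^2\frac{1+a\gamma}{(1+\gamma)^2}\right].$$
This equation can have several solutions exactly when $a<1/8$. We find which one the algorithm reaches.
3. We prove two ceilings for rank one Boolean fits that hold however strong the dependence is. For sparse data, the fitted correlation is at most of order $q\log(1/q)$, where $q$ is the frequency of ones. For $q=1/2$, the fitted signal-to-noise ratio (SNR) is at most $(2+o(1))\log m$, and the constant 2 is sharp.
4. We give an estimate of the off-diagonal covariances that keeps the linear cost and removes the bias in item 2. Estimating them efficiently was left open in [1].

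**Related work** The closest work is that of Christoffersen et al. [6], who replace the approximation by quasi-Monte Carlo integration and report smaller errors in experiments. Ding et al. [7] use expectation propagation in the E-step of a probit model. We know of no earlier formula for the limit of the algorithm in [1].

For fixed loadings, the approximate E-step is the partially factorized variational approximation of Fasano et al. [8]; see [9] for ordinal regression. Fasano et al. prove that it becomes exact when the number of coefficients grows and the number of observations is fixed. The LRGC has few coefficients and many observations per row, and its loadings must be learned.

Variational EM is known to be biased in other models [10, 11]. Explicit shrinkage rules are known for variational Gaussian matrix factorization [12], and an instability is known for topic models [13]. Rare outcomes are also known to slow down Gibbs samplers built on the same latent variables [14]. Our correction applies the linear response method [15, 16, 17]. That idea is not ours; we add its low rank form for this model and the proof that it removes the bias.

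## 2 Notation and background

**Notation** Let $|\cdot|$ be the Euclidean norm, and let $\phi,\Phi$ be the standard normal density and CDF. For an interval $I$, let $\psi_I(\mu,\tau)$ and $V_I(\mu,\tau)$ be the mean and variance of $\mathcal N(\mu,\tau^2)$ conditioned on $I$.

**Low rank Gaussian copula** A row has latent vector $z=W_*t_*+\sigma_*\varepsilon\in\mathbb R^p$, where $t_*\in\mathbb R^k$ and $\varepsilon\in\mathbb R^p$ are independent standard normal vectors. The rows of $W_*$ satisfy $|w_{*j}|^2+\sigma_*^2=1$. Each column has a *scale*, which is a partition of $\mathbb R$ into finitely many intervals (at least two). The entry $x_j$ records the interval $I_j$ that contains $z_j$. Each row is observed on an independent, uniformly random set $\mathcal O\subset[p]$ of size $m\ge2$.

**Definition 1.** Let $e_j=\psi_{I_j}(0,1)$ and $v_j=V_{I_j}(0,1)$. The *information fraction* of column $j$ is $a_j=\mathrm E\,e_j^2\in(0,1)$.

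Thus $\mathrm E\,v_j=1-a_j$. A Boolean column with cut point $s$ and frequency $q=1-\Phi(s)$ has $a=\phi(s)^2/(q(1-q))$.

**The approximate EM algorithm** Fix a current parameter $(W,\sigma^2)$ with $|w_j|^2+\sigma^2=1$ and $\sigma>0$. Put $P=(W_{\mathcal O}W_{\mathcal O}^\top+\sigma^2I)^{-1}$ and $\tau_j^2=1/P_{jj}$. For each row, the E-step of [1] solves
$$\hat z_j=\psi_{I_j}(\mu_j,\tau_j),\qquad \mu_j=\hat z_j-\tau_j^2(P\hat z)_j,\qquad j\in\mathcal O.\tag{1}$$
Here $\mu_j$ and $\tau_j^2$ are the mean and variance of $z_j$ given that the other observed coordinates equal $\hat z$. The algorithm then sets $\hat v_j=V_{I_j}(\mu_j,\tau_j)$ and $\hat C=\operatorname{diag}(\hat v)$. With $M=\sigma^2I+W_{\mathcal O}^\top W_{\mathcal O}$ and $\hat t=M^{-1}W_{\mathcal O}^\top\hat z$, it uses the moments
$$\begin{aligned}\langle zz^\top\rangle&=\hat z\hat z^\top+\hat C,\qquad \langle tz^\top\rangle=\hat t\hat z^\top+M^{-1}W_{\mathcal O}^\top\hat C,\\ \langle tt^\top\rangle&=\hat t\hat t^\top+\sigma^2M^{-1}+M^{-1}W_{\mathcal O}^\top\hat CW_{\mathcal O}M^{-1}.\end{aligned}\tag{2}$$
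These are the moments when the $z_j$ are independent truncated normals and $t$ given $z$ has its exact Gaussian law.

Write $\mathrm E$ for the average over rows and $\mathrm E_j=\mathrm E[\,\cdot\mid j\in\mathcal O]$. The M-step is
$$\hat w_j=\big(\mathrm E_j\langle tt^\top\rangle\big)^{-1}\mathrm E_j\langle tz_j\rangle,\qquad \hat\sigma^2=\tfrac1m\mathrm E\big\langle|z_{\mathcal O}-\hat W_{\mathcal O}t|^2\big\rangle.\tag{3}$$
A rescaling restores the unit diagonal:
$$\sigma_{\rm new}^2=\frac1p\sum_j\frac{\hat\sigma^2}{|\hat w_j|^2+\hat\sigma^2},\qquad w_j^{\rm new}=\sqrt{1-\sigma^2_{\rm new}}\,\frac{\hat w_j}{|\hat w_j|}.\tag{4}$$

A missing $x_j$ is imputed by the level that contains $w_j^\top\hat t$. Its reported reliability is $1-[\sigma^2+w_j^\top(\langle tt^\top\rangle-\hat t\hat t^\top)w_j]/d^2$, where $d$ is the distance from $w_j^\top\hat t$ to the nearest cut point.

**Lemma 1.** System (1) has a unique solution.

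We call (1)–(4), with population averages and true cut points, *the update*. A row has finitely many possible patterns $(\mathcal O,x_{\mathcal O})$. Hence the sample M-step converges almost surely to (3) as the number of rows grows, uniformly on compact parameter sets. The implementation in [1] takes one Jacobi step on (1) per iteration. This changes the path of the iterates but not the fixed points.

## 3 Fixed points of the approximate EM algorithm

We compute the update in Section 3.1 and solve for its fixed points in Section 3.2. Section 3.3 treats strong dependence, and Section 3.4 gives the correction. The proofs are in Appendix A.

### 3.1 The update in the spiked regime

Write $W=U/\sqrt m$ and $W_*=U_*/\sqrt m$, and let $r,r_*$ be the common row norms of $U,U_*$. In the *spiked regime* these norms stay bounded as $m$ grows, so one row carries a bounded amount of information about its factor. Define
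$$G=\frac1p\sum_j u_ju_j^\top,\qquad H=\frac1p\sum_j a_ju_ju_j^\top,\qquad B=\frac1p\sum_j a_ju_ju_{*j}^\top,$$
$$Q=(I+G)^{-1},\qquad R=(I+H)^{-1},\qquad\Gamma=R(H+BB^\top)R.$$

**Theorem 1 (Limit of the update).** Fix $k$, $K$ and a finite list of scales. Uniformly over $p\ge m$, $j\in[p]$ and $r,r_*\le K$, we have $\hat\sigma^2=1+O(m^{-1/2})$ and
$$\sqrt m\,\hat w_j=\big(\Gamma+Q+Q(G-H)Q\big)^{-1}\Big[a_jR(u_j+Bu_{*j})+(1-a_j)(\Gamma+Q)u_j\Big]+O(rm^{-1/2}).\tag{5}$$
Moreover, $\hat t=R\sum_{l\in\mathcal O}w_le_l+O(rm^{-1/2})$ in $L^2$.

The matrix $Q$ is the covariance of the factor given continuous observations. For ordinal observations the appropriate matrix is $R\succeq Q$. The approximation uses $R$ in the mean $\hat t$, but it uses $Q$ in the second moments. This mismatch causes the bias.

### 3.2 The bias law and its phase transition

**Definition 2.** The true model is *balanced* if all columns share one scale and either $k=1$, or the rows of $W_*$ point along the $2k$ signed coordinate directions equally often. A parameter is *aligned* if $W$ is a positive multiple of $W_*$. Its *strength* is $\gamma=m|w_j|^2/k$.

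For the common information fraction $a$, let
$$f_a(\gamma)=\gamma+\Big(\frac{1-a}{a}\Big)^2\frac{\gamma(1+a\gamma)}{(1+\gamma)^2}.$$

**Theorem 2 (Bias law).** Consider balanced models with fixed rank, scale and true strength $\gamma_*>0$, and let $m\to\infty$. Suppose the positive roots of $f_a(\gamma)=\gamma_*$ are simple, and fix $K>\gamma_*$.

1. For large $m$, the update preserves alignment when $0<\gamma\le K$. Every aligned fixed point in this range is within $O(m^{-1/2})$ of a root, and every root is within $O(m^{-1/2})$ of such a fixed point. All roots are smaller than $\gamma_*$.
2. If $a\ge1/8$, there is one root. If $a<1/8$, put
$$\gamma_\pm=\frac{1-3a\pm(1-a)\sqrt{1-8a}}{2a}.$$
There are three roots $\gamma_1<\gamma_2<\gamma_3$ when $f_a(\gamma_+)<\gamma_*<f_a(\gamma_-)$, and one root otherwise. In the first case $\gamma_1<5/2$.
3. Fix $\delta>0$ and an aligned start of strength $\gamma_0>0$, with $\gamma_0\ne\gamma_2$ if there are three roots. For large $m$, the iterates eventually stay within $\delta$ of a root. With three roots, this root is $\gamma_1$ if $\gamma_0<\gamma_2$ and $\gamma_3$ if $\gamma_0>\gamma_2$.

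Simplicity of the roots excludes at most two values of $\gamma_*$. The formula for $f_a$ shows that weak factors are multiplied by $a^2/(a^2+(1-a)^2)$, while strong factors lose the fixed amount $(1-a)^2/a$. As $a\to0$, the window with three roots is asymptotically $(3/a,\,1/(4a^2))$. Below the window, the collapsed root is the only one.

The bias passes to the imputations. By the last part of Theorem 1, the imputed latent mean is, to leading order, its value at the true parameter multiplied by $\gamma(1+a\gamma_*)/(\gamma_*(1+a\gamma))$.

Inconsistency does not require balanced loadings.

**Corollary 1.** Suppose all columns share one scale and $1/K\le r_*\le K$. There is $\delta>0$ such that, for large $m$, no fixed point satisfies $\|U-U_*S\|_F^2\le\delta p$ for an orthogonal matrix $S$.

Nor is the law special to the low rank M-step. Suppose (1) is used in the full rank algorithm of [2], with complete rows and an equicorrelated truth. Appendix A.3 shows that its equicorrelated fixed points of bounded strength obey the same limiting equation.

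### 3.3 Collapse under strong dependence

The next result makes no assumption on the strength of the dependence. It does not even require the data to follow a Gaussian copula. For exchangeable data, the update maps $W=\sqrt\rho\,\mathbf 1$ to $\sqrt{\rho'}\,\mathbf 1$, where $\rho$ is the fitted latent correlation.

**Theorem 3 (Ceilings on the fitted dependence).** Let $x\in\{0,1\}^p$ have any exchangeable law with $\Pr(x_j=1)=q=1-\Phi(s)$. Consider rank one fits $W=\sqrt\rho\,\mathbf 1$ with $0<\rho<1$.

1. Suppose $s\ge1$ and $mqs^2\le1/144$. Then $\rho'<\rho$ whenever $\rho>24qs^2$, so every fixed point has $\rho\le24qs^2\le48q\log(1/q)$. At any such $\rho$, every missing entry of every row is imputed as 0, with reported reliability at least $1-4/s^2$.
2. Suppose $q=1/2$. As $m\to\infty$, every fixed point has SNR $\rho/(1-\rho)\le(2+o(1))\log m$, uniformly over the law of $x$. If all columns are identical, some fixed point has SNR $(2+o(1))\log m$.

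When the columns are identical, one observed entry determines the whole row. In part 1 the algorithm nevertheless gets every missing one wrong, and its reported reliability on those entries tends to one as $q\to0$. Part 2 says that fitting a given SNR requires a number of observed entries that is exponential in that SNR.

The collapse has a simple variational explanation that applies to every rank. System (1) is the stationarity condition for the inner minimum in
$$\mathcal L(\Sigma)=-\mathrm E\min_\nu\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\Sigma_{\mathcal O})\big),$$
where $\nu$ ranges over product laws on $\prod_{j\in\mathcal O}I_j$. This objective is the lower bound on the log likelihood that the approximation replaces it with.

**Lemma 2.** Take any law of $x$, with cut points that match its marginals. Let $\mathcal H$ be the average entropy of a column. Every positive definite correlation matrix with $\mathcal L(\Sigma)\ge\mathcal L(I)$ satisfies
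$$\mathrm E\max_{j\ne l\in\mathcal O}\Sigma_{jl}^2\le2m\mathcal H.$$

For sparse Boolean data $\mathcal H\le q\log(e/q)$. Thus maximizers of $\mathcal L$ have small correlations whenever $mq\log(e/q)$ is small. This statement concerns the objective, because the rescaling (4) is not an exact maximization.

### 3.4 Restoring the off-diagonal entries

Keep (1), but use in (2) the linear response covariance
$$\hat C=\big(\operatorname{diag}(\hat v)^{-1}+P-\operatorname{diag}P\big)^{-1}.$$
This matrix is diagonal plus rank $k$, so it never has to be formed. Put
$$h_j=w_j^\top M^{-1}w_j,\qquad d_j=\frac{\hat v_j}{1+h_j\hat v_j/\sigma^2},\qquad N=\sigma^2M-\sum_{j\in\mathcal O}d_jw_jw_j^\top.$$

**Theorem 4 (Corrected update).** We have $N\succeq\sigma^4I$. The corrected moments are
$$\begin{aligned}\langle tt^\top\rangle&=\hat t\hat t^\top+\sigma^4N^{-1},\qquad\langle tz_j\rangle=\hat t\hat z_j+\sigma^2d_jN^{-1}w_j,\\ \langle z_j^2\rangle&=\hat z_j^2+d_j+d_j^2w_j^\top N^{-1}w_j,\end{aligned}\tag{6}$$
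and they cost $O(mk^2+k^3)$ per row. Under the conditions of Theorem 1, the corrected M-step satisfies $\hat\sigma^2=1+O(m^{-1/2})$ and
$$\sqrt m\,\hat w_j=(1-a_j)u_j+a_j(\Gamma+R)^{-1}R(u_j+Bu_{*j})+O(rm^{-1/2}).\tag{7}$$
The truth is a fixed point of the limiting update for all loadings and all scales. For balanced models and large $m$, aligned fixed points with $0<\gamma\le K$ exist, where $K>\gamma_*$ is fixed. All of them satisfy $\gamma=\gamma_*+O(m^{-1/2})$.

## 4 Examples and conclusion

Table 1 evaluates the law of Theorem 2. Its entries are roots of the cubic, not simulation results.

*Table 1: Limit of the fitted strength for four scales.*

| Scale | $a$ | $\gamma/\gamma_*$ as $\gamma_*\to0$ | $\gamma$ at $\gamma_*=5$ | $\gamma$ at $\gamma_*=30$ |
|---|---|---|---|---|
| Five equally likely levels | 0.897 | 0.987 | 4.99 | 29.99 |
| Boolean, 50% ones | 0.637 | 0.754 | 4.81 | 29.80 |
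| Boolean, 10% ones | 0.342 | 0.213 | 3.60 | 28.70 |
| Boolean, 1% ones | 0.072 | 0.006 | 0.03 | 0.29 |

The approximation is nearly harmless on a five-level scale, which is consistent with its reported success on movie ratings. The threshold $a=1/8$ corresponds to about 2.1% ones. With 1% ones, there are three roots for $\gamma_*$ between about 33.7 and 46.3. At $\gamma_*=30$, the imputed latent means are about 3% of their proper size.

**Conclusion** The diagonal approximation acts as a shrinkage rule governed by one number per scale, and that number can be computed before fitting. Our classification covers aligned fixed points of balanced models and does not exclude others. We have analyzed the correction only in the spiked regime. Its behavior in the setting of Theorem 3, and the case of rank proportional to $m$, remain open.

## Broader Impact

Diagnosis codes and implicit feedback often consist of rare Boolean variables. On such data, a fit that shows little dependence may reflect the algorithm rather than the data, and a high reported reliability may not reveal the problem.

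## A Proofs

**Setup** We use three standard facts.

- Conditioning a normal variable on an interval does not increase its variance [18]. Hence $\partial_\mu\psi_I=V_I/\tau^2\in(0,1]$.
- The $n$-th absolute central moment of a log-concave law is at most a constant, depending only on $n$, times the $n$-th power of its standard deviation.
- An average of $m$ bounded terms, independent or sampled without replacement, is within $O(m^{-1/2})$ of its mean in every $L^n$ norm [19].

### A.1 Proof of Lemma 1

The Woodbury identity gives $P=\sigma^{-2}(I-W_{\mathcal O}M^{-1}W_{\mathcal O}^\top)$. With $h_j=w_j^\top M^{-1}w_j\in[0,1)$, it follows that
$$\tau_j^2=\frac{\sigma^2}{1-h_j},\qquad\mu_j=\frac{w_j^\top\hat t-h_j\hat z_j}{1-h_j}.$$

For $\xi\in\mathbb R$, consider the equation $\chi=\psi_{I_j}\big((\xi-h_j\chi)/(1-h_j),\tau_j\big)$. The left side minus the right side has derivative at least 1 in $\chi$, so there is a unique solution $\chi_j(\xi)$. Writing $\psi'=\partial_\mu\psi_{I_j}$, we have $\chi_j'=\psi'/(1-h_j+h_j\psi')\in(0,1]$.

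Now (1) holds if and only if $\hat z_j=\chi_j(w_j^\top\hat t)$ and $\hat t$ is a zero of
$$\mathcal G(t)=\sigma^2t+\sum_{j\in\mathcal O}w_j\big[w_j^\top t-\chi_j(w_j^\top t)\big].$$
This map is the gradient of a $\sigma^2$-strongly convex function. It therefore has a unique zero, and $|\hat t|\le|\mathcal G(0)|/\sigma^2$. The zero depends continuously on the parameters. ∎

### A.2 Proof of Theorem 1

Put $\eta=m^{-1/2}$. For random quantities, $O(\cdot)$ denotes a bound in every $L^n$ norm, under both $\mathrm E$ and $\mathrm E_j$. Products are then controlled by Hölder's inequality. Note that $|w_j|=r\eta$ and $h_j=O(\eta^2)$, and that $\sigma^2$, $\sigma_*^2$ and $\tau_j$ equal $1+O(\eta^2)$.

**Step 1: one coordinate.** Let $\tau$ be near 1. The derivative $\partial_\mu V_I$ is a third central moment divided by $\tau^2$, so it is bounded. The derivatives $\partial_\tau\psi_I$ and $\partial_\tau V_I$ are covariances of $z$ and $(z-\psi_I)^2$ with $(z-\mu)^2/\tau^3$, so they are $O(1+|\mu|)$.

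Since $|\chi_j(\xi)|\le O(1)+|\xi|$, the first argument of $\psi$ in the definition of $\chi_j$ is $\xi+O(\eta^2(1+|\xi|))$. Taylor's theorem gives the deterministic bounds
$$\chi_j(\xi)=e_j+v_j\xi+O(\xi^2+\eta^2),\qquad\chi_j'(\xi)=v_j+O(|\xi|+\eta^2).\tag{8}$$
In the same way, $\hat v_j=v_j+O(|w_j^\top\hat t|+\eta^2)$.

**Step 2: the score.** Given $(t_*,\mathcal O)$, the entries are independent and $z_j\sim\mathcal N(w_{*j}^\top t_*,\sigma_*^2)$. Expand this law about $\mathcal N(0,1)$, and use $\mathrm E\,e_j=0$ and $\mathrm E[e_jz_j]=a_j$. We obtain
$$\mathrm E[e_j\mid t_*]=a_jw_{*j}^\top t_*+O(\eta^2),\quad\mathrm E[e_j^2\mid t_*]=a_j+O(\eta),\quad\mathrm E[v_j\mid t_*]=1-a_j+O(\eta).\tag{9}$$

Concentration over $\mathcal O$, and then over the entries, gives
$$M=I+G+O(\eta),\qquad\sum_{l\in\mathcal O}v_lw_lw_l^\top=G-H+O(\eta).\tag{10}$$

Let $y=\sum_{l\in\mathcal O}w_le_l$. Given $(t_*,\mathcal O)$, it has mean $Bt_*+O(r\eta)$ and covariance $H+O(r^2\eta)$. Also $y=O(r)$. Hence
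$$\mathrm E_j[yy^\top]=H+BB^\top+O(r^2\eta),\qquad\mathrm E_j[yt_*^\top]=B+O(r\eta).\tag{11}$$

**Step 3: the factor.** By (8), $\mathcal G(0)=-y+O(r\eta)$. So $\hat t=O(r)$ and $w_l^\top\hat t=O(\eta)$. Substituting (8) and (10) into $\mathcal G(\hat t)=0$ gives $(I+H)\hat t=y+O(r\eta)$. Thus $\hat t=Ry+O(r\eta)$, and $\mathrm E_j[\hat t\hat t^\top]=\Gamma+O(r^2\eta)$. By (2) and (10),
$$\mathrm E_j\langle tt^\top\rangle=\Gamma+Q+Q(G-H)Q+O(\eta).\tag{12}$$
The main term is at least $Q\succeq(1+K^2)^{-1}I$.

**Step 4: the cross moment.** Fix $j\in\mathcal O$. Let $t^-$ be the zero of $\mathcal G$ with its $j$-th summand deleted and the other functions $\chi_l$ unchanged. As above, $t^-=O(r)$. It is independent of $x_j$ given $(t_*,\mathcal O)$.

Subtracting the equations for $\hat t$ and $t^-$ gives
$$J(\hat t-t^-)=w_j(\hat z_j-w_j^\top\hat t)=w_je_j+O(r\eta^2).$$
Here $J\succeq\sigma^2I$ is the average Jacobian of the deleted map on the segment from $t^-$ to $\hat t$. By (8) and (10), $J=I+H+O(\eta)$. Therefore
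$$\hat t=t^-+Rw_je_j+O(r\eta^2).$$
In particular $t^-=Ry+O(r\eta)$. Conditional independence, (9) and (11) now give
$$\mathrm E_j[\hat te_j]=a_jR(Bw_{*j}+w_j)+O(r\eta^2),\qquad\mathrm E_j[v_j\hat t\hat t^\top]=(1-a_j)\Gamma+O(\eta).$$

By (2) and (8),
$$\langle tz_j\rangle=\hat te_j+v_j\hat t\hat t^\top w_j+v_jQw_j+O(r\eta^2).$$
Take expectations and multiply by the inverse of (12). This proves (5).

Finally, $\hat w_j=O(\eta)$, so $\langle(z_j-\hat w_j^\top t)^2\rangle=e_j^2+v_j+O(\eta)$. Its expectation is $1+O(\eta)$, which proves the claim about $\hat\sigma^2$. ∎

We record a consequence for the rescaling (4):
$$m(1-\sigma^2_{\rm new})=(1+O(\eta))\,\frac1p\sum_jm|\hat w_j|^2.\tag{13}$$

### A.3 Proof of Theorem 2 and Corollary 1

**The scalar map.** At an aligned parameter we have $G=\gamma I$, $H=a\gamma I$ and $B=a\sqrt{\gamma\gamma_*}\,I$. Also $Bu_{*j}=a\gamma_*u_j$. Define
$$A(\gamma)=1-a+a(1+a\gamma_*)\Big(\frac{1+\gamma}{1+a\gamma}\Big)^2,\qquad c(\gamma)=\frac{(1+\gamma)A}{1+\gamma+\gamma A}.$$
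The bracket in (5) equals $Au_j/(1+\gamma)$. The matrix that is inverted equals $(1+\gamma+\gamma A)(1+\gamma)^{-2}I$. Hence $\hat w_j=c(\gamma)w_j+O(\eta|w_j|)$.

For $k=1$, this shows that signs are preserved for large $m$, so (4) preserves alignment. For $k\ge2$, let $w_j$ lie along coordinate $i$, and take $l\ne i$. Reflect factor coordinate $l$, and swap the two groups of columns that point along it. This leaves the data law, the current parameter and the index $j$ unchanged. So coordinate $l$ of $\hat w_j$ equals its own negative and is zero. Again alignment is preserved.

By (13), the new strength is
$$\gamma'=(1+O(\eta))\,\Psi(\gamma),\qquad\Psi(\gamma)=\gamma c(\gamma)^2,$$
uniformly on bounded sets of $\gamma>0$. Direct expansion gives
$$c-1=\frac{A-1-\gamma}{1+\gamma+\gamma A},\qquad A-1-\gamma=\frac{a^2(1+\gamma)^2}{(1+a\gamma)^2}\big(\gamma_*-f_a(\gamma)\big).\tag{14}$$

**Part 1.** By (14), a fixed point satisfies $f_a(\gamma)=\gamma_*+O(\eta)$. The roots are simple, so the fixed point is within $O(\eta)$ of one of them. Conversely, $\gamma'-\gamma$ is continuous and changes sign across an interval of length $O(\eta)$ around each root. The roots lie below $\gamma_*$ because $f_a(\gamma)>\gamma$.

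**Part 2.** We have
$$1+af_a(\gamma)=\frac{(a+\gamma)(1+a\gamma)^2}{a(1+\gamma)^2}.$$
Logarithmic differentiation shows that $f_a'$ has the sign of
$$a\gamma^2-(1-3a)\gamma+1-2a+2a^2.$$
The discriminant of this quadratic is $(1-a)^2(1-8a)$. If $a\ge1/8$, then $f_a$ increases strictly from 0 to $\infty$. If $a<1/8$, the quadratic has the positive zeros $\gamma_\pm$, and $f_a$ decreases exactly between them. This gives the number of roots.

At $\gamma=5/2$ the quadratic equals $(8a-1)(a+6)/4$, which is negative for $a<1/8$. Hence $\gamma_1<\gamma_-<5/2$.

**Part 3.** The function $A$ is increasing, and
$$\Psi^{-1/2}=\frac1{A\sqrt\gamma}+\frac{\sqrt\gamma}{1+\gamma}.$$
Differentiating shows that $\Psi'>0$ whenever $A\gamma(1-\gamma)<(1+\gamma)^2$. Since $(1+\gamma)^2-8\gamma(1-\gamma)=(1-3\gamma)^2$, this holds if $\gamma\ge1$ or $A<8$.

Suppose some root $\hat\gamma$ is at most 7. This includes the case of three roots. Recall that $A(\hat\gamma)=1+\hat\gamma$.

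- If $\hat\gamma\ge1$, then $A<A(\hat\gamma)\le8$ on $(0,1)$.
- If $\hat\gamma<1$, then $A(\gamma)\le(1+\gamma)^2A(0)<4\cdot2$ on $(0,1)$.

In both cases $\Psi$ is increasing everywhere.

Suppose instead that the only root exceeds 7. Then $\Psi(\gamma)>\gamma$ on $(0,7]$. The iterates of $\Psi$ therefore enter $[1,\infty)$, which is invariant and on which $\Psi$ is increasing.

Thus the iterates of $\Psi$ are eventually monotone, and by (14) they converge to the stated root. A small closed interval around that root is mapped by $\Psi$ into its own interior, and the iterates reach this interior in finitely many steps. By uniform convergence, both properties hold for the update when $m$ is large. ∎

**Proof of Corollary 1.** At $U=U_*$, every matrix in (5) is a function of $G$. On an eigenvector with eigenvalue $g$, the main term acts as multiplication by $c$ evaluated at $\gamma=\gamma_*=g$. By (14), this number lies in $(0,1)$ when $g>0$. By compactness, the mean squared norm of the main term is below $r_*^2$ by a fixed positive amount.

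This mean squared norm is a continuous function of $G$, $B$ and $U_*^\top U_*/p$. These matrices and $r$ change by $O(\sqrt\delta)$ when $\|U-U_*\|_F^2\le\delta p$. So for small $\delta$ and large $m$, (13) shows that the update strictly decreases $r$. The update commutes with orthogonal transformations of the factors, which handles general $S$. ∎

**The full rank algorithm.** That algorithm rescales $\mathrm E\langle zz^\top\rangle$ to a correlation matrix. For an equicorrelated truth and iterate, with $m=p$, it gives
$$1+(m-1)\rho'=\frac{\mathrm E\langle m\bar z^2\rangle}{\mathrm E\langle z_1^2\rangle},$$
where $\bar z$ is the row mean. With $\gamma=m\rho$, we have $\langle m\bar z^2\rangle=M^2\hat t^2/\gamma+m^{-1}\sum_j\hat v_j$. By Step 3 of Appendix A.2, the ratio is $A(\gamma)+O(\eta)$. So a fixed point has $A(\gamma)=1+\gamma+O(\eta)$, and (14) applies.

### A.4 Proof of Theorem 3

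**An exact sign formula.** Put $\sigma^2=1-\rho$ and $\Lambda=M=\sigma^2+m\rho\in[1,m]$. All $\tau_j$ equal a common value $\tau\le1$. In a given row, define
$$b=\frac1m\sum_j\hat z_j,\qquad f_j=(P\hat z)_j=\frac{\hat z_j-\mu_j}{\tau^2},\qquad F=\sum_jf_j=\frac{mb}\Lambda.$$
Then $\sqrt\rho\,\hat t=\rho F$ and $f_j=(\hat z_j-\rho F)/\sigma^2$. With $\bar z$ the mean of the observed coordinates, let
$$\beta=\frac{\mathrm E\langle m\bar z^2\rangle}\Lambda,\qquad D=\frac{\mathrm E\langle\sum_j(z_j-\bar z)^2\rangle}{m\sigma^2},\qquad\kappa=s\,\mathrm EF.$$

By (2), $\mathrm E\langle t\bar z\rangle=\sqrt\rho\,\beta$ and $\mathrm E\langle t^2\rangle=(m\rho\beta+\sigma^2)/\Lambda$. Exchangeability and (3) then give
$$\hat w_j=c\sqrt\rho,\qquad\hat\sigma^2=\sigma^2\Big(D+\frac cm\Big),\qquad\text{where }c=\frac{\beta\Lambda}{m\rho\beta+\sigma^2}>0.$$
By (4), $\rho'/(1-\rho')=\hat w_j^2/\hat\sigma^2$. So $\rho'-\rho$ has the sign of $mc^2-c-mD$.

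Each $I_j$ is a half-line with endpoint $s$. Integration by parts therefore gives $\langle(z_j-s)(z_j-\mu_j)\rangle=\tau^2$, that is,
$$\hat v_j/\tau^2+(\hat z_j-s)f_j=1.\tag{15}$$
Summing over $j$ gives $\langle z^\top Pz\rangle=m+sF$. On the other hand, $z^\top Pz=\sum_j(z_j-\bar z)^2/\sigma^2+m\bar z^2/\Lambda$. Hence $mD=m+\kappa-\beta$.

Using $c-1=\sigma^2(\beta-1)/(m\rho\beta+\sigma^2)$, we conclude that
$$\operatorname{sign}(\rho'-\rho)=\operatorname{sign}\big[(\beta-1)\,\Xi-\kappa\big],\qquad\Xi=1+\frac{\sigma^2(mc+m-1)}{m\rho\beta+\sigma^2}\ge1.\tag{16}$$

By Lemma 1 and symmetry, $(\hat z_j,f_j,\mu_j)$ takes one value $(z_+,f_+,\mu_+)$ on the ones of a row and another value $(z_-,f_-,\mu_-)$ on its zeros. We have $z_-<s<z_+$ and $f_-<0<f_+$. Let $n_1$ be the number of observed ones, and write $\ell=\phi/\Phi$, which is decreasing.

**Part 1.** Put $\delta=\ell(s)$ and $T=bF=mb^2/\Lambda$. Since $\xi\phi(\xi)$ decreases for $\xi\ge1$, we have $\ell(s/\tau)/\tau\le\delta$.

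*Rows with $F<0$.* Such a row contains a zero.

- If $\mu_-\le0$, then $|f_-|=\ell((s-\mu_-)/\tau)/\tau\le\delta$.
- If $\mu_->0$, then $b\ge z_-\ge-\tau\ell(s/\tau)\ge-\delta$.

In both cases $F\ge-m\delta$. Hence $T=\Lambda F^2/m\le m^2\delta^2$.

*Rows with $F\ge0$.* Here $n_1\ge1$, $F\le n_1f_+$ and $0\le b\le z_+$. By (15), $f_+(z_+-s)\le1$.

- If $\rho\le1/2$, then $f_+\le z_+/\sigma^2\le2z_+$. So $f_+(f_+/2-s)\le1$, which forces $f_+\le3s$. Hence $T\le n_1f_+z_+\le n_1(1+3s^2)$.
- If $\rho>1/2$ and $b\le2s$, then $\Lambda\ge m/2$ gives $T\le8s^2$.
- If $\rho>1/2$ and $b>2s$, then $b\le2(z_+-s)$ gives $T\le2n_1$.

In all three cases $T\le8n_1s^2$.

Let $\theta=mqs^2\le1/144$. The Mills ratio bound $\phi(s)\le q(s+1/s)$, together with $\Phi(s)\ge0.84$, gives $\delta\le2.4qs$. Since $\mathrm E\,n_1=mq$ and $\hat v_j\le1$, we obtain
$$\beta\le\frac1\Lambda+\mathrm ET\le\frac1\Lambda+8.04\,\theta,\qquad-\kappa\le sm\delta\le2.4\,\theta.$$

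If $\rho>24qs^2$, then $\Lambda-1=(m-1)\rho>12\theta$, and so $1-1/\Lambda>11\theta$. Thus $1-\beta>2.4\theta\ge-\kappa$, and (16) gives $\rho'<\rho$. The bound $s^2\le2\log(1/q)$ follows from $q\le e^{-s^2/2}$.

Now let $\rho\le24qs^2$, which is less than $1/2$. The imputed latent mean satisfies $\rho F\le3ms\rho\le72\theta s\le s/2$. So the imputation is 0, and the distance to the cut point is at least $s/2$. The reported variance is at most $\sigma^2+\rho(\sigma^2/\Lambda+m\rho/\Lambda^2)\le1$. This gives the stated reliability.

**Part 2.** Here $s=0$, so by (16) the difference $\rho'-\rho$ has the sign of $\beta-1$. Put
$$L=\frac\Lambda{\tau^2}=1+(m-1)\frac\rho{1-\rho},\qquad\omega=\frac{|b|}\tau.$$

Exchanging zeros and ones if necessary, suppose $b>0$, and let $\xi=\mu_+/\tau$. The inequalities $b\le z_+$ and $F\le mf_+$ become
$$\omega\le\xi+\ell(\xi),\qquad\omega\le L\,\ell(\xi).\tag{17}$$
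The function $\xi+\ell(\xi)$ is increasing and is less than 1 at zero. So $\omega\ge1$ forces $\xi>0$, and then $\ell(\xi)\le e^{-\xi^2/2}$. It follows from (17) that $\omega\le1+\sqrt{2\log L}$ in every row.

Since $\beta\le(m\,\mathrm E\omega^2+1)/L$, the condition $\beta\ge1$ implies
$$L-1\le m\big(1+\sqrt{2\log L}\big)^2.$$
This gives $L=O(m\log m)$, and then $\rho/(1-\rho)\le(2+o(1))\log m$.

For identical columns, (17) holds with equality, so $\xi=\omega(1-1/L)\in[0,\omega]$. Thus $\omega\ge L\phi(\omega)$, which gives $\omega^2\ge(2-o(1))\log L$ as $L\to\infty$. Fix $\epsilon\in(0,1)$. For large $m$, we have $\beta\ge m\omega^2/L>1$ at SNR $(2-\epsilon)\log m$. By the upper bound, $\beta<1$ at SNR $(2+\epsilon)\log m$. Continuity gives a fixed point between these two values. ∎

### A.5 Proof of Lemma 2

Fix $j\ne l$ in $\mathcal O$. Passing to these two coordinates does not increase the divergence. Among product laws with given means and variances, the Gaussian one is closest to a bivariate normal law, because it has maximal entropy. Optimizing its means and variances gives the divergence $-\frac12\log(1-\Sigma_{jl}^2)\ge\Sigma_{jl}^2/2$. Therefore
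$$\mathcal L(\Sigma)\le-\tfrac12\,\mathrm E\max_{j\ne l\in\mathcal O}\Sigma_{jl}^2.$$
At $\Sigma=I$, the truncated law is itself a product law, so $\mathcal L(I)=-m\mathcal H$. The claim follows. ∎

### A.6 Proof of Theorem 4

Since $\hat v_j\le\tau_j^2=\sigma^2/(1-h_j)$, we have $d_j\le\sigma^2$. Hence $N\succeq\sigma^4I$.

Let $\Delta=\operatorname{diag}(d_j)$. The formula for $P$ in Appendix A.1 gives $\hat C^{-1}=\Delta^{-1}-W_{\mathcal O}(\sigma^2M)^{-1}W_{\mathcal O}^\top$. By the Woodbury identity,
$$\hat C=\Delta+\Delta W_{\mathcal O}N^{-1}W_{\mathcal O}^\top\Delta.$$
Using $W_{\mathcal O}^\top\Delta W_{\mathcal O}=\sigma^2M-N$, we obtain
$$M^{-1}W_{\mathcal O}^\top\hat C=\sigma^2N^{-1}W_{\mathcal O}^\top\Delta,\qquad M^{-1}W_{\mathcal O}^\top\hat CW_{\mathcal O}M^{-1}=\sigma^4N^{-1}-\sigma^2M^{-1}.$$
This proves (6). Computing it requires two $k\times k$ inversions and $O(k^2)$ work per observed entry.

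In the spiked regime, $d_j=v_j+O(\eta)$, so (10) gives $N^{-1}=R+O(\eta)$. The quantities $\hat z$ and $\hat t$ are unchanged. Hence the proof of Theorem 1 applies with $\Gamma+R$ in (12), and with $R$ in place of $Q$ in Step 4. This proves (7) and the claim about $\hat\sigma^2$.

At $U=U_*$ we have $B=H$ and $\Gamma=I-R$. The main term of (7) is then $u_j$, so by (13) the truth is a fixed point of the limiting update.

At an aligned parameter of a balanced model, the main term of (7) is
$$\left(1+\frac{a^2(\gamma_*-\gamma)}{1+a\gamma(2+a\gamma_*)}\right)u_j.$$
The multiplier is at least $1-a$, so alignment is preserved as in Appendix A.3. The multiplier minus one has a single zero, which is simple and lies at $\gamma=\gamma_*$. The argument for part 1 of Theorem 2 now completes the proof. ∎
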